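\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\title{Optimal Infinitely Divisible Approximation in Total Variation for Sums of Unimodal Random Variables, with Applications to Tempered Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{remark}[thrm]{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\begin{document}
\maketitle

\begin{abstract}
For every unimodal distribution on the line we construct a L\'evy process whose distribution at each time $n$ is within $C/n$, in total variation, of the $n$-fold convolution. The constant is absolute, no moments are assumed, and the order is optimal. The same order holds for star unimodal distributions on $\mathbb R^d$, with a constant that depends only on $d$ and an infinitely divisible approximation that may depend on $n$. We also obtain bounds of order $1/n$ for approximating sums with tempered heavy tails by translated positive tempered stable distributions (under monotonicity assumptions) and by discrete tempered stable distributions (under two-sided power bounds and sufficiently fast tempering). These are uniform over all large tempering scales.
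\end{abstract}

\section{Introduction}

Tempered stable distributions, in the sense of Rosi\'nski (2007) \cite{Ros}, are used to model sums of random variables whose tails follow a power law only up to some large scale $\ell$. Their use is usually justified by limit theorems, see \cite{CM} and Grabchak (2017) \cite{Gra}. The latter shows that such sums converge weakly to positive tempered stable (PTS) distributions and, after thinning, to discrete tempered stable (DTS) distributions, provided that $\ell$ and the number of summands $n$ grow at matching speeds. However, as is pointed out there and in \cite{GS}, in practice $\ell$ is fixed. One would therefore like a single model that fits the sum for every $n$, as it passes from stable to Gaussian behavior, with an error bound that does not depend on how the tails were tempered.

Once the tempering is arbitrary, no assumption on the tails survives, and the question becomes a version of a problem of Kolmogorov (1956) \cite{Kol}: how close is an $n$-fold convolution to the class of infinitely divisible distributions? For the uniform distance between distribution functions, Arak proved that the worst case has exact order $n^{-2/3}$, and that the order is at most $1/n$ if the characteristic function is non-negative, see \cite{AZ}. In total variation there is no such theorem, since Zaitsev (1991) \cite{Zai} found a distribution whose convolution powers stay bounded away from all infinitely divisible laws. Total variation rates are known in special situations. These include the order $n^{-2/3}$ for binomial distributions, due to Presman (1983) \cite{Pre}, and rates in the stable central limit theorem under conditions on the tails \cite{LXY}. Closest to our work are the bounds of order $1/n$ for symmetric lattice distributions in \v Cekanavi\v cius and Jokubauskien\.e (2026) \cite{CJ}, whose constants depend on variances or on the number of atoms. A survey is given in \cite{CN}.

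What does survive monotone tempering is unimodality, and we show that this alone is enough. For every unimodal distribution on $\mathbb R$ there is a L\'evy process that approximates the corresponding random walk at each time $n$ to within $C/n$ in total variation, where $C$ is absolute. Star unimodal distributions on $\mathbb R^d$ satisfy the same bound, with a constant depending on $d$ and an approximation depending on $n$. The order $1/n$ is optimal, and the classical accompanying compound Poisson laws do not attain it, however they are centered. We are not aware of any earlier total variation bound that tends to zero uniformly over these classes. We then return to the setting of \cite{Gra} and, under additional assumptions on the summands, obtain PTS and DTS approximations of order $1/n$. The discrete result needs no thinning.

Several of our tools are classical. We use Lindeberg's replacement method, and we combine moment matching with smoothing by a uniform component, as is done in the Gaussian case in, e.g.\ \cite{Joh}. The main new ingredient is the construction of L\'evy measures that are accurate at all scales simultaneously. On $\mathbb R$, each jump is shifted by the mean of the smaller ones, which is reminiscent of the hazard rate transform of Efron and Johnstone (1990) \cite{EJ}. On $\mathbb R^d$, we imitate the second order signed compound Poisson approximation (see \cite{CN}, \cite{CJ}) by a positive measure, and we measure scales using the scatter equation of Maronna (1976) \cite{Mar}.

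We use the following notation. Products and powers of measures are convolutions, $\delta_x$ is the point mass at $x$, and $\Po_x$ is the Poisson distribution with mean $x$. For a finite signed measure $\sigma$, the total variation norm is $\|\sigma\|=\sup_{|g|\le1}\int g\,\rd\sigma$, and $\exp(\sigma)=\sum_k\sigma^k/k!$. For a finite measure $M$, the compound Poisson distribution with jump measure $M$ is $\CP(M)=\exp(M-\|M\|\delta_0)$. We will often use the fact that
\begin{equation}\label{eq: CP}
\CP(M)\ge e^{-\|M\|}(\delta_0+M).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. For symmetric matrices, $A\preceq B$ means that $B-A$ is non-negative definite.

\section{Positive and Discrete Tempered Stable Distributions}

We follow the terminology of \cite{Gra}. A tempering function is a bounded Borel function $q:[0,\infty)\to[0,\infty)$ with $q(0+)=1$.

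\begin{defn}
Let $\alpha\in(0,1)$, let $\eta>0$, and let $q$ be a tempering function. Set $\nu(\rd x)=\eta q(x)x^{-1-\alpha}1_{x>0}\rd x$. Then $PTS_\alpha(q,\eta)$ is the distribution with Laplace transform $\exp\{-\int(1-e^{-zx})\nu(\rd x)\}$, and $DTS_\alpha(q,\eta)$ is the Poisson mixture with this mixing distribution.
\end{defn}

Comparing generating functions shows that
\begin{equation}\label{eq: DTS}
DTS_\alpha(q,\eta)=\exp\left(\int(\Po_x-\delta_0)\,\nu(\rd x)\right),
\end{equation}
and that the factorial cumulants of this distribution are the moments of $\nu$. In both families, the $n$-th convolution power is obtained by replacing $\eta$ with $n\eta$.

Given a distribution $\mu$ on $[0,\infty)$, its tempered version at scale $\ell>0$ is
$$
\mu_\ell(\rd x)=c_\ell\, q(x/\ell)\mu(\rd x),
$$
where $c_\ell$ makes the total mass one. Standard choices are exponential tempering, $q(x)=e^{-x}$, Gaussian tempering, $q(x)=e^{-x^2}$, and truncation, $q(x)=1_{x<1}$.

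\section{Unimodal and Star Unimodal Distributions}

A general reference for this section is \cite{DJ}.

\begin{defn}
A distribution on $\mathbb R$ is unimodal about $0$ if it has the form $p\delta_0+f(x)\rd x$, where $p\in[0,1]$ and $f$ is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. A distribution on $\mathbb R^d$ is star unimodal about $0$ if it is the law of $U^{1/d}Z$, where $U$ is uniform on $(0,1)$ and independent of the random vector $Z$. Translates of such distributions are called unimodal and star unimodal, respectively.
\end{defn}

For $d=1$ the two notions agree, by Khinchin's theorem. If $\mu$ is unimodal about $0$, then writing $f=\int_0^\infty 1_{[f>t]}\rd t$ and ordering the level sets by length gives
\begin{equation}\label{eq: layers}
\mu=\int_0^1H_u\,\rd u.
\end{equation}
Here $H_u$ is the uniform distribution on a closed interval, possibly a single point, that contains every mode of $\mu$, and the length $z(u)$ of this interval is non-decreasing in $u$.\\

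\noindent\textbf{Examples.} \textbf{1.} If $\mu$ has a non-increasing density on $(0,\infty)$ and $q$ is non-increasing, then $\mu_\ell$ is unimodal for every $\ell$.
\textbf{2.} A density on $\mathbb R^d$ is star unimodal if it is non-increasing along all rays from some point. This includes every log-concave density.
\textbf{3.} The law of $R\Theta$ is star unimodal if $\Theta$ is any random direction and, given $\Theta$, the radius $R$ has a non-increasing density. This includes power laws with non-increasing radial densities under monotone radial tempering.

\section{Main Results}

All proofs are given in Section \ref{sec: proofs}. We begin with the real line.

\begin{thrm}\label{thrm: line}
There is an absolute constant $C$ with the following property. To every unimodal distribution $\mu$ on $\mathbb R$ one can assign an infinitely divisible distribution $\tilde\mu$ such that
\begin{equation}\label{eq: main}
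\|\mu^n-\tilde\mu^n\|\le \frac Cn\quad\mbox{for all }n\ge1.
\end{equation}
More generally, if $\mu_1,\dots,\mu_n$ are unimodal about $0$ and $Q_i(r)=\int(1\wedge x^2/r^2)\mu_i(\rd x)$, then
\begin{equation}\label{eq: non iid}
\|\mu_1\cdots\mu_n-\tilde\mu_1\cdots\tilde\mu_n\|\le C\sup_{r>0}\frac{\max_iQ_i(r)}{1+\sum_iQ_i(r)}.
\end{equation}
\end{thrm}

\begin{remark}
If the $i$-th summand is non-zero with probability $p_i$, then the right side of \eqref{eq: non iid} is at most $C\max_ip_i$. For unimodal summands, this is a total variation counterpart of a bound of Zaitsev for the uniform distance, see \cite{AZ}. Further, since $r^2Q_i(r)$ is non-decreasing, \eqref{eq: non iid} shows that any weighted sum $\sum a_iX_i$ of independent copies of a unimodal random variable is within $C\max_ia_i^2/\sum_ia_i^2$ of an infinitely divisible distribution.
\end{remark}

In higher dimensions we allow the approximation to depend on $n$.

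\begin{thrm}\label{thrm: Rd}
For every $d$ there is a constant $C_d$ such that, for every star unimodal distribution $\mu$ on $\mathbb R^d$ and every $n\ge1$, there is a translated compound Poisson distribution $D_n$ with
$$
\|\mu^n-D_n\|\le \frac{C_d}n.
$$
\end{thrm}

The first part of the next result shows that the order is optimal in both theorems. The second part shows that the accompanying laws cannot be used to attain it.

\begin{prop}\label{prop: lower}
There is a $c>0$ such that the following hold for all large $n$.\\
1. If $\mu$ is uniform on $[-1,1]$, then $\|\mu^n-D\|\ge c/n$ for every infinitely divisible $D$.\\
2. There is a unimodal $\mu$, depending on $n$, such that
$$
\inf_{b\in\mathbb R}\|\mu^n-\delta_{nb}\CP(n\mu\delta_{-b})\|\ge c\,\frac{\log n}{n}.
$$
\end{prop}

We now turn to tempered heavy tails.

\begin{thrm}\label{thrm: PTS}
Let $\alpha\in(0,1)$ and let $\mu$ have a strictly decreasing density $f$ on $(0,\infty)$ with $\sup_xx^{1+\alpha}f(x)<\infty$. For every non-increasing tempering function $q$ and every $\ell>0$ there are $\eta>0$, $b\in\mathbb R$, and a tempering function $\tilde q$ such that
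$$
\|\mu_\ell^n-\delta_{nb}PTS_\alpha(\tilde q,n\eta)\|\le \frac Cn\quad\mbox{for all }n\ge1,
$$
where $C$ is absolute. Outside of a bounded interval, the L\'evy density $\eta\tilde q(x)x^{-1-\alpha}$ is at most three times the density of $\mu_\ell$.
\end{thrm}

For counts we replace monotonicity by bounds on the probabilities.

\begin{thrm}\label{thrm: DTS}
Let $\alpha\in(0,1)$ and $A\ge1$. Let $\mu$ be a distribution on $\{0,1,2,\dots\}$ with $A^{-1}\le k^{1+\alpha}\mu(\{k\})\le A$ for all $k\ge1$, and let $q$ be a tempering function with $q(x)\le A(1+x)^{-4}$. There are constants $C$ and $\ell_0$, depending only on $\alpha$, $A$, and $q$, such that for every $\ell\ge\ell_0$ there are $\eta>0$ and a tempering function $\tilde q$ with
$$
\|\mu_\ell^n-DTS_\alpha(\tilde q,n\eta)\|\le \frac Cn\quad\mbox{for all }n\ge1.
$$
\end{thrm}

\begin{remark}
In the last two theorems $\tilde q$, $\eta$, and $b$ do not depend on $n$. Thus one model describes the sum below, at, and above the natural scale $\ell^\alpha$ discussed in \cite{GS} and \cite{Gra}. The price is that $\tilde q$ depends on $\mu$, so it is not just a rescaling of $q$, and that we need local assumptions on $\mu$, where \cite{Gra} assumes only a regularly varying tail.
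\end{remark}

\section{Proofs}\label{sec: proofs}

Theorems \ref{thrm: line} and \ref{thrm: DTS} rest on a comparison lemma, which we prove on $\mathbb R$ and $\mathbb Z$ at the same time. Let $\partial$ be the derivative on $\mathbb R$ and the forward difference on $\mathbb Z$. For $r>0$ set
$$
\|\sigma\|_r=\sup\left\{\int g\,\rd\sigma:\ |\partial^jg|\le r^{-j}\mbox{ for }j=0,\dots,4\right\},
$$
where, on $\mathbb R$, the function $g$ is smooth. Convolution with a probability measure does not increase this norm, and $\|\sigma\|_r\uparrow\|\sigma\|=:\|\sigma\|_0$ as $r\downarrow0$.

We say that a distribution has \emph{spread} $Q$ if it is a mixture of uniform distributions on intervals (of $\mathbb R$ or of $\mathbb Z$) whose random length $Z$ satisfies $\rE[1\wedge Z^2/r^2]\ge Q(r)$ for all $r>0$. Single points are intervals of length zero. Hence, to verify this property, it is enough to bound the distribution from below by a suitable mixture of total mass at most one.

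\begin{lemma}\label{lemma: compare}
Let $Q_1,\dots,Q_n:[0,\infty)\to[0,1]$ be continuous, non-increasing, and vanishing at infinity, and let $A\ge1$. Assume that the distributions $\mu_i$ and $\nu_i$ have spread $Q_i/A$ and that $\|\mu_i-\nu_i\|_r\le AQ_i(r)^2$ for all $r>0$. Then
$$
\|\mu_1\cdots\mu_n-\nu_1\cdots\nu_n\|\le C_A\,\epsilon,\quad\mbox{where }\epsilon=\sup_{r>0}\frac{\max_iQ_i(r)}{1+\sum_iQ_i(r)}.
$$
\end{lemma}

\begin{proof}
Consider a convolution of uniform distributions whose lengths satisfy $\sum z_j^2\ge r^2$. Its density, or mass function, $p$ is log-concave and has variance at least $r^2/12$. If $M=\max p$, then $p$ falls below $M/2$ within distance $O(1/M)$ of its mode and decays geometrically from there, so its variance is $O(M^{-2})$. Hence
\begin{equation}\label{eq: one derivative}
\|\partial p\|=2M\lesssim1/r.
\end{equation}

Set $T=\sum_iQ_i$ and $r_k=\inf\{r\ge0:T(r)\le k\}$ for $k=1,\dots,n$. Then $r_n=0$, and $T(r_k)\le k$ with equality if $r_k>0$. The difference to be estimated is $\sum_i(\mu_i-\nu_i)W_i$, where $W_i=\mu_1\cdots\mu_{i-1}\nu_{i+1}\cdots\nu_n$. Fix $i$ and condition on the random intervals, with lengths $Z_j$, of the factors of $W_i$. Let $\Omega_k$ be the event that $\sum_{j\ne i}(1\wedge Z_j^2/r_k^2)\ge8$ if $r_k>0$, and the sure event otherwise. Since $\rE e^{-Y}\le e^{-\rE Y/2}$ when $0\le Y\le1$, Markov's inequality gives $P(\Omega_k^c)\le e^{8-(k-1)/(2A)}$.

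If $r_k>0$ then, on $\Omega_k$, the indices can be split greedily into four groups, each with $\sum Z_j^2\ge r_k^2$. By \eqref{eq: one derivative}, each group absorbs one derivative. Thus the conditional version $W$ of $W_i$ satisfies $\|\sigma W\|\lesssim\|\sigma\|_{r_k}$ for every $\sigma$. This also holds, trivially, if $r_k=0$. Splitting according to the first $k$ for which $\Omega_k$ occurs gives
$$
\|(\mu_i-\nu_i)W_i\|\lesssim A\sum_{k}e^{-k/(2A)}Q_i(r_k)^2.
$$
Now sum over $i$ and use $\sum_iQ_i(r_k)^2\le\epsilon k(1+k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: line}]
By translation, assume that $\mu$ is unimodal about $0$. With the notation of \eqref{eq: layers}, set
$$
Q(r)=\int_0^1\left(1\wedge z(u)^2/r^2\right)\rd u,\qquad Q(0)=Q(0+).
$$
Then $\mu$ has spread $Q$. Whichever mode is taken as the origin, $H_u$ lives on $[-z(u),z(u)]$ and gives mass at least $1/2$ to $\{|x|\ge z(u)/4\}$. Hence $Q(r)/32\le\int(1\wedge x^2/r^2)\mu(\rd x)\le Q(r)$. We will construct an infinitely divisible $\tilde\mu$ that has spread $cQ$ and satisfies
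\begin{equation}\label{eq: one step}
\|\mu-\tilde\mu\|_r\lesssim Q(r)^2,\qquad r>0,
\end{equation}
with absolute constants. Lemma \ref{lemma: compare} then gives \eqref{eq: non iid}, of which \eqref{eq: main} is a special case.

Let $\theta\le1/128$ be a small absolute constant, to be fixed in Step 1. Set $r_0=\inf\{r\ge0:Q(r)\le\theta\}$ and let $u_0$ be the Lebesgue measure of $\{u:z(u)\le r_0\}$. Then $u_0\ge1-\theta$. For $u\ge u_0$ define $F_u=u^{-1}\int_0^uH_w\rd w$. We have $F_1=\mu$ and
\begin{equation}\label{eq: Fu}
\int(1\wedge x^2/r^2)F_u(\rd x)\le2Q(r),\qquad r>0.
\end{equation}

\emph{Step 1: the jumps that replace one layer.} Fix $u\in(u_0,1)$ and write $z=z(u)>r_0$. The distribution $F_u$ lives on $[-z,z]$. Let $m$ be its mean and $v$ its second moment. By \eqref{eq: Fu}, $m^2\le v\le2z^2Q(z)\le2\theta z^2$, and so $|m|\le z/8$.

Let $B$ be obtained from $H_u\delta_{-m}$ by moving to the origin the mass that lies between $0$ and $-m$. This mass is at most $|m|/z$. On at least one of the intervals $\pm(z/8,3z/8)$, which we call $I_u$, the density of $B$ is $1/z$. Set
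\begin{equation}\label{eq: R}
R=H_u-BF_u=H_u(\delta_0-F_u\delta_{-m})+(H_u\delta_{-m}-B)F_u.
\end{equation}
Since $F_u\delta_{-m}$ has mean zero, every smooth $g$ satisfies
\begin{equation}\label{eq: R local}
\left|\int g\,\rd R\right|\le v\sup_{[-3z,3z]}|g''|+\frac vz\sup_{[-3z,3z]}|g'|.
\end{equation}
In particular, the $j$-th moment of $R$ is $O(vz^{j-2})$ for $j=1,2,3$.

Let $\zeta$ be a signed measure of total mass zero, made up of an atom at $0$ and a density $z^{-1}P(x/z)$ on $I_u$, where $P$ is a polynomial of degree at most $2$. Choose $P$ so that $\zeta F_u$ and $R$ have the same first three moments. To see that this is possible, rescale to $z=1$. The moments of $\zeta F_u$ depend on those of $\zeta$ through a triangular matrix with unit diagonal and bounded entries. The map $P\mapsto(\int_{I_u}x^jP(x)\rd x)_{j=1}^3$ is invertible, because $\int_{I_u}xP(x)^2\rd x\ne0$ for $P\ne0$. This also shows that $|P(x/z)|\lesssim v/z^2\le2\theta$ on $I_u$. We fix $\theta$ so small that $|P(x/z)|\le1/2$ there.

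Set $B_u=B+\zeta$ and let $\rho_u$ be its restriction to $\mathbb R\setminus\{0\}$. Then $\rho_u$ is a positive measure of mass at most $2$, and its density on $I_u$ is at least $1/(2z)$. The signed measure
$$
R_u=H_u-B_uF_u=R-\zeta F_u
$$
annihilates cubic polynomials. We claim that
\begin{equation}\label{eq: Ru}
\|R_u\|_r\lesssim Q(r)\left(1\wedge z^2/r^2\right),\qquad r>0.
\end{equation}

Let $g$ be as in the definition of $\|\cdot\|_r$. First assume that $z\le r$. After subtracting the cubic Taylor polynomial at $0$, we have $|g^{(j)}|\lesssim z^{4-j}/r^4$ on $[-3z,3z]$. From \eqref{eq: R local} and $\|\zeta\|\lesssim v/z^2$ we get $|\int g\,\rd R_u|\lesssim vz^2/r^4$, and $v\le2r^2Q(r)$ by \eqref{eq: Fu}.

Now assume that $z>r$. Then $\|\zeta\|\lesssim Q(z)\le Q(r)$, and it remains to treat $R$. The function $\psi(x)=x^2/(z(r+|x|))$ is even and convex, $\psi(2x)\le4\psi(x)$, and $\psi(x)\le1\wedge x^2/r^2$ on $[-z,z]$. By \eqref{eq: Fu} and Jensen's inequality,
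$$
\psi(m)\le2Q(r)\quad\mbox{and}\quad\int\psi(x-m)F_u(\rd x)\le8Q(r).
$$
The function $h(x)=\int g(x+y)H_u(\rd y)$ satisfies $|h'|\le2/z$ and $|h''|\le2/(zr)$, and so $|h(x)-h(0)-h'(0)x|\lesssim\psi(x)$. Thus the first term on the right of \eqref{eq: R} contributes $O(Q(r))$. The second contributes at most $(|m|/z)(2\wedge|m|/r)\lesssim\psi(m)$. This proves \eqref{eq: Ru}.

\emph{Step 2: the center.} If $r_0=0$, then $F_{u_0}=\delta_0$ and we set $D_0=\delta_0$. Otherwise $Q(r_0)=\theta$, and hence $Q(r)\ge\theta(1\wedge r_0^2/r^2)$. Let $\kappa_1,\kappa_2,\kappa_3$ be the cumulants of $F_{u_0}$. As this distribution lives on $[-r_0,r_0]$, we have $|\kappa_3|\le2r_0\kappa_2$. If $\kappa_3=0$, let $D_0$ be Gaussian, possibly degenerate, with mean $\kappa_1$ and variance $\kappa_2$. If $\kappa_3>0$, take any $\alpha\in(0,1)$ and let $D_0$ be infinitely divisible with mean $\kappa_1$, no Gaussian part, and L\'evy density $\eta x^{-1-\alpha}1_{0<x<a}$, where
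$$
a=\frac{(3-\alpha)\kappa_3}{(2-\alpha)\kappa_2}\le4r_0,\qquad\eta=(2-\alpha)\kappa_2a^{\alpha-2}.
$$
If $\kappa_3<0$, use the mirror image of this construction. In each case $D_0$ has the same first three moments as $F_{u_0}$, and its fourth moment is $O(r_0^4)$, uniformly in $\alpha$. Therefore
\begin{equation}\label{eq: center}
\|F_{u_0}-D_0\|_r\lesssim1\wedge r_0^4/r^4\lesssim Q(r)^2.
\end{equation}

\emph{Step 3: adding up the layers.} Define
$$
\nu_u=\int_u^1\rho_w\frac{\rd w}w,\qquad E_u=\CP(\nu_u)=\exp\left(\int_u^1(B_w-\delta_0)\frac{\rd w}{w}\right),\qquad\tilde\mu=D_0E_{u_0}.
$$
At any fixed argument, the characteristic functions of $F_u$ and $E_u$ are Lipschitz in $u$. Almost everywhere, their derivatives are the Fourier transforms of $(H_u-F_u)/u$ and $-(B_u-\delta_0)E_u/u$. The product rule gives
$$
\mu-\tilde\mu=(F_{u_0}-D_0)E_{u_0}+\int_{u_0}^1R_uE_u\frac{\rd u}u.
$$
Together with \eqref{eq: Ru}, \eqref{eq: center}, and the definition of $Q$, this proves \eqref{eq: one step}.

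\emph{Step 4: the spread of $\tilde\mu$.} Write $Q=Q^-+Q^+$, where $Q^-$ comes from $u\le u_0$ and $Q^+$ from $u>u_0$. Note that $Q^-(r)\le1\wedge r_0^2/r^2$. Since $\|\nu_{u_0}\|\le1$, \eqref{eq: CP} gives $\tilde\mu\ge e^{-1}(D_0+D_0\nu_{u_0})$. By the lower bound for $\rho_u$ on $I_u$, the second term provides spread $cQ^+$. This is enough if $r_0=0$. It is also enough if $Q^+(r_0)\ge\theta/2$, since then $Q^-\lesssim Q^+$.

In the remaining case $Q^-(r_0)\ge\theta/2$, so $\kappa_2\ge\theta r_0^2/24$. The distribution $D_0$ is selfdecomposable, and all selfdecomposable distributions on $\mathbb R$ are unimodal by Yamazato (1978) \cite{Yam}. Thus $D_0$ is a mixture of uniform distributions on intervals that contain its mode. Their length $Z$ satisfies $\rE Z^2\ge\kappa_2\gtrsim r_0^2$ and $\rE Z^4\le80\int x^4D_0(\rd x)\lesssim r_0^4$. By the Paley--Zygmund inequality, $P(Z\ge cr_0)\ge c$. Hence $D_0$ provides spread $cQ^-$.
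\end{proof}

We now prepare for the proof of Theorem \ref{thrm: Rd}. Until the end of that proof, constants depend only on $d$. By translation, let $\mu$ be the law of $X=WZ$, where $W=U^{1/d}$, and let $\pi$ be the law of $Z$. By passing to a subspace, we can assume that the support of $\pi$ spans the space. Fix $n$, let
$$
\mathcal S=\{2^i/n:\ i=0,1,2,\dots,\ 2^i/n\le n^{-1/2}\},
$$
and let $\bar s=\max\mathcal S$. Note that $s\le\bar s\le\sqrt s$ for every $s\in\mathcal S$.

\begin{lemma}\label{lemma: ellipsoids}
There are non-negative definite matrices $\Gamma_s$, $s\in\mathcal S$, with the following properties. Let $V_s$ be the range of $\Gamma_s$, let $|z|_s^2=z^\top\Gamma_s^{-1}z$ for $z\in V_s$ and $|z|_s=\infty$ otherwise, and let $\phi_s(z)=1\wedge|z|_s^2$. Then
$$
s\Gamma_s=\int\frac{zz^\top}{1+|z|_s^2}\pi(\rd z),\qquad\int\phi_s\,\rd\pi\le2ds,\qquad|z|_s^2\le\frac st|z|_t^2\ \mbox{ for }s\le t.
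$$
\end{lemma}

\begin{proof}
The map $\Psi_s(\Gamma)=s^{-1}\int zz^\top(1+z^\top\Gamma^{-1}z)^{-1}\pi(\rd z)$ preserves positive definiteness and the order $\preceq$. By dominated convergence, a large multiple $\Gamma^{(0)}$ of the identity satisfies $\Psi_s(\Gamma^{(0)})\preceq\Gamma^{(0)}$ for all $s\in\mathcal S$. Its iterates $\Gamma^{(k)}$ under $\Psi_s$ therefore decrease to a limit $\Gamma_s$. The functions
$$
h_k(z)=z^\top(\Gamma^{(k)})^{-1}z=\sup_y\,(2y^\top z-y^\top\Gamma^{(k)}y)
$$
increase to $|z|_s^2$, which gives the first property. The second follows from
$$
\int\frac{h_k}{1+h_k}\,\rd\pi=s\,\mathrm{tr}\left((\Gamma^{(k)})^{-1}\Gamma^{(k+1)}\right)\le sd.
$$
If $s\le t$, then comparing iterates gives $\Gamma_t\preceq\Gamma_s$, so $|z|_t\ge|z|_s$. The first property now gives $t\Gamma_t\preceq s\Gamma_s$, which implies the third.
\end{proof}

Let $\|\sigma\|_{s,k}$ be the supremum of $\int g\,\rd\sigma$ over smooth $g$ such that $|\partial_{y_1}\cdots\partial_{y_j}g|\le1$ whenever $0\le j\le k$ and $|y_1|_s,\dots,|y_j|_s\le1$. This is non-increasing in $k$ and equals $\|\sigma\|$ for $k=0$. The definition gives
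\begin{equation}\label{eq: submult}
\|\sigma\tau\|_{s,k+l}\le\|\sigma\|_{s,k}\|\tau\|_{s,l}.
\end{equation}
If $\sigma$ lives on $V_s$ and annihilates polynomials of degree less than $k$, then Taylor's formula gives
\begin{equation}\label{eq: Taylor}
\|\sigma\|_{s,k}\le\int|x|_s^k\,|\sigma|(\rd x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thrm: Rd}]
We may assume that $n$ is large.

\emph{Step 1: levels and building blocks.} Call $z$ \emph{outer} if $|z|_t>1$ for some $t\in\mathcal S$, and let $t(z)$ be the least such $t$. Otherwise call $z$ \emph{inner} and set $t(z)=2\bar s$. By Lemma \ref{lemma: ellipsoids}, for $s\in\mathcal S$,
\begin{equation}\label{eq: levels}
\phi_s(z)\le2s/t(z),\qquad\pi(\{z:t(z)\le s\})\le2ds.
\end{equation}
In particular, the outer points have mass $O(\bar s)$. For outer $z$ and $y$, let $\chi(z,y)$ be $1$, $1/2$, or $0$ according to whether $t(y)$ is greater than, equal to, or less than $t(z)$. For outer $z$ and inner $y$, let $\chi(z,y)=1/2$. Integrating in $z$ first, \eqref{eq: levels} gives
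\begin{equation}\label{eq: key}
\int_{\out}\int\chi(z,y)\phi_s(y)^2\pi(\rd y)\pi(\rd z)\lesssim\int t(y)\phi_s(y)^2\pi(\rd y)\lesssim s^2.
\end{equation}

In this proof $H_z$ denotes the law of $Wz$, so that $\mu=\int H_z\pi(\rd z)$. Fix a signed measure on $[1/2,1]$ that has a polynomial density and the same moments of orders $0,\dots,4$ as $-W$. Let $H_z^\sharp$ be its image under $w\mapsto wz$. Then $|H_z^\sharp|\le CH_z$. Define
$$
a_z=H_z-\delta_0,\qquad S_z=a_z+a_{-z},\qquad e_z=H_z^\sharp-H_{-z}.
$$
Using \eqref{eq: Taylor} when $|z|_s\le1$, and the total variation norm otherwise, we get
\begin{equation}\label{eq: blocks}
\|a_z\|_{s,1}\lesssim\phi_s(z)^{1/2},\qquad\|S_z\|_{s,2}\lesssim\phi_s(z),\qquad\|e_z\|_{s,5}\lesssim\phi_s(z)^{5/2}.
\end{equation}
Let $b=\rE[X1_{[Z\ \mathrm{inner}]}]$, so that $|b|_s^2\lesssim s$. We have $\mu-\delta_b=L+K$, where
$$
L=\int_{\out}a_z\pi(\rd z),\qquad K=\int_{\inn}a_z\pi(\rd z)-(\delta_b-\delta_0).
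$$
The measure $K$ has zero mass and zero mean. Up to order two, it has the same moments as
$$
K'=\frac12\int_{\inn}S_z\pi(\rd z)-\frac12(\delta_b-\delta_0)^2.
$$
By the Cauchy--Schwarz inequality, \eqref{eq: Taylor}, and \eqref{eq: levels},
\begin{equation}\label{eq: LK}
\|L\|_{s,1}\lesssim(s\bar s)^{1/2},\qquad\|K\|_{s,2}\lesssim s,\qquad\|K-K'\|_{s,3}\lesssim s(s/\bar s)^{1/2}.
\end{equation}

\emph{Step 2: the correction.} We construct a signed measure $\lambda$, of total mass zero and with $\|\lambda\|\lesssim1$, such that
\begin{equation}\label{eq: positive}
\lambda\ge-\mu/2\ \mbox{ outside of }\{b\}
\end{equation}
and
\begin{equation}\label{eq: goal}
\left\|\lambda+\tfrac12(L+K)^2\right\|_{s,6}\lesssim\epsilon_s:=s^2(ns)^{1/4}\quad\mbox{for all }s\in\mathcal S.
\end{equation}
For outer $z$ set
$$
T_z=\int\chi(z,y)S_y\pi(\rd y)-\frac12(\delta_b-\delta_0)^2,\qquad J_z=\int\chi(z,y)e_y\pi(\rd y).
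$$
Note that $\|T_z\|_{s,2}\lesssim s$. Let $O$ be the set of outer $z$ with $t(z)>1/n$. If $z\in O$, then every $y$ with $\chi(z,y)>0$ has $|y|_{1/n}\le1$, so $T_z$ has a finite matrix of second moments $v_z$. This matrix is non-negative definite, because the inner $y$ and the term involving $b$ together contribute the covariance matrix of $X1_{[Z\ \mathrm{inner}]}$. Let
$$
w_z=t(z)\,(nt(z))^{1/4}\le n^{-3/8},
$$
and let $N_z$ be the centered Gaussian distribution with covariance matrix $v_z/w_z$. We take $\lambda=\lambda_1+\lambda_2$, where
\begin{align*}
\lambda_1&=\int_{\out}\int_{\out}\chi(z,y)\,(a_za_{-y}-e_y)\,\pi(\rd y)\pi(\rd z),\\
\lambda_2&=\int_O\left(w_zH_{-z}N_z-w_zH_z^\sharp-T_z-J_z\right)\pi(\rd z).
\end{align*}
Both have mass zero and bounded norm. Moreover,
\begin{align*}
a_za_{-y}-e_y&=H_zH_{-y}+\delta_0-H_z-H_y^\sharp\ge-H_z-CH_y,\\
-T_z-J_z&=-\int\chi(z,y)(H_y+H_y^\sharp-2\delta_0)\pi(\rd y)+\tfrac12(\delta_b-\delta_0)^2\ge-C\mu-\delta_b.
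\end{align*}
Hence $\lambda\ge-C(\bar s+n^{-3/8})\mu$ outside of $\{b\}$, which gives \eqref{eq: positive} for large $n$.

\emph{Step 3: proof of \eqref{eq: goal}.} Since $\chi(z,y)+\chi(y,z)=1$ for outer $z$ and $y$,
$$
\lambda_1+\tfrac12(L+K)^2=\tfrac12K^2+L(K-K')-\int_{\out}\int_{\out}\chi(z,y)e_y\,\pi(\rd y)\pi(\rd z)+\int_{\out}a_zT_z\,\pi(\rd z).
$$
In the norm $\|\cdot\|_{s,6}$, the first three terms are $O(s^2)$ by \eqref{eq: submult} and \eqref{eq: key}--\eqref{eq: LK}. The part of the last integral with $t(z)=1/n$ is $O(s/n)$, and hence $O(s^2)$. For $z\in O$ set $T_z'=w_z(N_z-\delta_0)$. Adding $\lambda_2$ to the remaining part of the last integral gives
$$
\int_O\left(S_zT_z-J_z-w_ze_z+H_{-z}(T_z'-T_z)\right)\pi(\rd z).
$$
The first term contributes at most $Cs\int\phi_s\rd\pi\lesssim s^2$, and the second contributes $O(s^2)$ by \eqref{eq: key}. From $\phi_s(z)\le1\wedge(2s/t(z))$ we get $w_z\phi_s(z)^{3/2}\lesssim s(ns)^{1/4}$. So, by \eqref{eq: blocks}, the third term contributes $O(\epsilon_s)$.

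It remains to bound the integral of $\|T_z'-T_z\|_{s,6}$. The points with $t(z)\le s$ have mass $O(s)$, and for them this norm is $O(w_z+s)=O(s(ns)^{1/4})$. They contribute $O(\epsilon_s)$.

Now let $t(z)>s$. Then $|y|_s\le1$ whenever $\chi(z,y)>0$. Hence $\int|x|_s^2N_z(\rd x)\lesssim s/w_z$ and, as $N_z$ is Gaussian, $\int|x|_s^4N_z(\rd x)\lesssim s^2/w_z^2$. In $T_z$, replace $(\delta_b-\delta_0)^2$ by its translate $\delta_b+\delta_{-b}-2\delta_0$. This changes it by $O(|b|_s^3)$ in norm. After the replacement, $T_z'-T_z$ is symmetric and its mass and second moments vanish, so it annihilates cubic polynomials. By \eqref{eq: Taylor},
$$
\|T_z'-T_z\|_{s,6}\lesssim s^{3/2}+\frac{s^2}{w_z}+\int\chi(z,y)\phi_s(y)^2\pi(\rd y).
$$
Each term has integral $O(s^2)$ over the outer points. For the first this holds because $\bar s\le\sqrt s$, for the second because $\int_Ow_z^{-1}\pi(\rd z)\lesssim\sum_{t\in\mathcal S}(nt)^{-1/4}\lesssim1$, and for the third by \eqref{eq: key}. This proves \eqref{eq: goal}.

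\emph{Step 4: the approximating distribution.} Let $G=\mu\delta_{-b}$, $M=\lambda\delta_{-b}$, and $\Delta=G-\delta_0=(L+K)\delta_{-b}$. The measure $\Delta+M$ has mass zero and bounded norm and, by \eqref{eq: positive}, it dominates $G/2$ away from the origin. Therefore $D=\exp(\Delta+M)$ is a compound Poisson distribution, and $D\ge cG$ by \eqref{eq: CP}. By \eqref{eq: LK}, $\|\Delta\|_{s,2}\lesssim(s\bar s)^{1/2}$. Since
$$
M+\tfrac12\Delta^2=\delta_{-b}\left(\lambda+\tfrac12(L+K)^2\right)+\tfrac12\Delta^2(\delta_0-\delta_b)
$$
and $\bar s\le\sqrt s$, we get $\|M+\Delta^2/2\|_{s,6}\lesssim\epsilon_s$ and $\|\Delta^3\|_{s,6}\lesssim s^2$. Expanding in power series shows that $D-\exp(\Delta-\Delta^2/2)$ is the convolution of $M+\Delta^2/2$ with a measure of bounded norm. Similarly, $\exp(\Delta-\Delta^2/2)-\delta_0-\Delta$ is the convolution of $\Delta^3$ with a measure of bounded norm. Thus
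\begin{equation}\label{eq: GD}
\|G-D\|_{s,6}\lesssim\epsilon_s,\qquad s\in\mathcal S.
\end{equation}

\emph{Step 5: smoothing.} We have $G^n-D^n=\sum_{i=0}^{n-1}(G-D)G^iD^{n-1-i}$. Fix $i$. The density of $W$ is bounded below on $[1/2,1]$, and $D\ge cG$. Hence, for some $\kappa=\kappa(d)>0$, each of the $n-1$ summands in $G^iD^{n-1-i}$ can be written as $Y_j+\xi_jU_jZ_j/2$. Here $Z_j$ has law $\pi$, $\xi_j$ is Bernoulli with mean $\kappa$ and independent of $Z_j$, and $U_j$ is uniform on $(0,1)$ and independent of $(Y_j,\xi_j,Z_j)$.

Split the summands into six blocks of size at least $n/7$. The matrices $\xi_jZ_jZ_j^\top/(1+|Z_j|_s^2)$ are dominated by $\Gamma_s$ and have mean $\kappa s\Gamma_s$. Let $\Omega_s$ be the event that their sum over each block dominates $\kappa\Gamma_s/14$. We use the matrix Chernoff inequality, Theorem 1.1 in \cite{Tro}: if independent $k\times k$ random matrices lie between $0$ and the identity, and the mean of their sum has smallest eigenvalue $m$, then the smallest eigenvalue of the sum is below $m/2$ with probability at most $ke^{-m/8}$. Applying this on $V_s$, and using $ns\ge1$, gives $P(\Omega_s^c)\lesssim e^{-cns}$.

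Condition on all of the $(Y_j,\xi_j,Z_j)$. On $\Omega_s$, the sum of those terms $\xi_jU_jZ_j/2$ in a block for which $Z_j\in V_s$ has a log-concave density $p$ on $V_s$, whose covariance dominates $c\Gamma_s$. A centered log-concave density with identity covariance is bounded by $Ce^{-c|x|}$, and its variation along a line is twice its supremum on that line. So its derivative in any unit direction has bounded norm. A linear change of variables gives $\|\partial_yp\|\lesssim|y|_s$. Thus each block absorbs one derivative and, on $\Omega_s$, the conditional law $\Xi$ of the whole sum satisfies $\|\sigma\Xi\|\lesssim\|\sigma\|_{s,6}$ for every $\sigma$. (If $V_s=\{0\}$, this is trivial.) Splitting according to the least $s$ for which $\Omega_s$ occurs, and using \eqref{eq: GD}, we find that
$$
\|(G-D)G^iD^{n-1-i}\|\lesssim\sum_{s\in\mathcal S}e^{-cns}s^2(ns)^{1/4}+e^{-c\sqrt n}\lesssim n^{-2}.
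$$
The result follows with $D_n=\delta_{nb}D^n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: lower}]
Since $1-\cos2x\le4(1-\cos x)$, the characteristic function $\psi$ of an infinitely divisible $D$ satisfies $|\psi(2t)|\ge|\psi(t)|^4$. Let $\varphi(t)=(\sin t/t)^n$ and take $t=n^{-1/2}$. From $\log(\sin t/t)=-t^2/6-t^4/180+O(t^6)$ we get
$$
5\|\mu^n-D\|\ge\varphi(t)^4-\varphi(2t)\sim\frac{e^{-2/3}}{15n},
$$
which proves the first part.

For the second part, let $\mu=(1-p)\delta_0+pH$, where $H$ is uniform on $(0,1)$ and $p=(\log n)/(2n)$. Then $\mu^n(\{0\})\sim n^{-1/2}$. If $b\ne0$, the mass of $\delta_{nb}\CP(n\mu\delta_{-b})$ at $0$ is $e^{-np}\Po_{n(1-p)}(\{n\})\lesssim1/n$, so the distance is at least $cn^{-1/2}$. If $b=0$, we compare characteristic functions at $t=(np)^{-1/2}$. That of $H$ is $1+w$, where $w=it/2-t^2/6+O(t^3)$. We have $|e^{npw}|\to e^{-1/6}$ and
$$
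(1+pw)^ne^{-npw}-1\sim-np^2w^2/2\sim p/8.
$$
Hence the distance is at least $cp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: PTS}]
Apply the construction from the proof of Theorem \ref{thrm: line} to $\mu_\ell$, with the given $\alpha$ in Step 2. The density $f_\ell$ of $\mu_\ell$ is non-increasing on $(0,\infty)$. Thus $H_u$ is uniform on $[0,z(u)]$ with $z(u)>0$, and $F_{u_0}$ is the law of $UZ$ for a positive and bounded random variable $Z$ independent of $U$. Since $f_\ell$ is strictly decreasing near $0$, $Z$ is not constant. A direct computation gives
$$
\kappa_3=\tfrac14\rE\left[Z(Z-\rE Z)^2\right]>0.
$$
So $D_0$ has no Gaussian part and its L\'evy density is $\eta x^{-1-\alpha}1_{0<x<a}$. In Step 1 we have $m\ge0$, and all of the mass of $H_u\delta_{-m}$ on the negative axis is moved to the origin. Hence $\rho_u\le\frac32H_u$, and $\nu_{u_0}$ has a density $h\le3f_\ell$. Set $\tilde q(x)=1_{x<a}+x^{1+\alpha}h(x)/\eta$. This function is bounded, and $\tilde q(0+)=1$ because $xf_\ell(x)\le1$. The distribution assigned to $\mu_\ell$ is therefore a translate of $PTS_\alpha(\tilde q,\eta)$, and \eqref{eq: main} applies.
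\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: DTS}]
Here constants depend on $\alpha$, $A$, and $q$, and $\ell$ is large. Choose $\gamma\in(0,1]$ such that $q\ge1/2$ on $(0,\gamma]$. Let $p_k=\mu_\ell(\{k\})$ and $\omega(x)=(1+x/\ell)^4$. Note that $\omega(x+y)\le\omega(x)\omega(y)$. Since $c_\ell$ is bounded above and below, $p_k\lesssim k^{-1-\alpha}/\omega(k)$ for all $k\ge1$, and $p_k\gtrsim k^{-1-\alpha}$ for $1\le k\le\gamma\ell$.

\emph{Step 1: the L\'evy measure.} Let $\lambda_1(\rd x)=(1-\alpha)x^{-1-\alpha}1_{0<x<1}\rd x$ and, for $k\ge2$, let $\lambda_k$ be uniform on $(k-\frac12,k+\frac12)$. Thus $\int x\lambda_k(\rd x)=k$ for all $k\ge1$. Set $\nu_0=\sum_{k\ge1}p_k\lambda_k$. For $j=1,2,3$, the $j$-th moment $m_j$ of $\mu_\ell$ is $O(\ell^{j-\alpha})$. As $\alpha<1$, it follows that the $j$-th factorial cumulant of $\mu_\ell$ and the $j$-th moment of $\nu_0$ are both equal to $m_j+O(\ell^{j-2\alpha})$.

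We can therefore find a signed measure $\nu_1$ with density $\ell^{-1-2\alpha}P(x/\ell)$ on $(\gamma\ell/4,\gamma\ell/2)$, where $P$ is a quadratic polynomial with bounded coefficients, such that the first three moments of $\nu=\nu_0+\nu_1$ are the factorial cumulants of $\mu_\ell$. For large $\ell$ we have $\nu_0/2\le\nu\le2\nu_0$. Hence $\nu(\rd x)=\eta\tilde q(x)x^{-1-\alpha}\rd x$, where $\eta=(1-\alpha)p_1$ and $\tilde q\lesssim1/\omega$ is a tempering function. Let $D=DTS_\alpha(\tilde q,\eta)$. It has the same first three moments as $\mu_\ell$. By \eqref{eq: DTS}, $D=\exp(\Lambda)=\CP(\Pi)$, where $\Lambda=\int(\Po_x-\delta_0)\nu(\rd x)$ and $\Pi$ is its restriction to the positive integers.

If $N$ has law $\Po_x$, then $\rE\omega(N)\lesssim\omega(x)$ and $\rE[N\omega(N)]=x\rE\omega(N+1)\lesssim x\omega(x)$. So, for $r\ge1$,
\begin{equation}\label{eq: Pi}
\int\omega(k)(1\wedge k/r)\Pi(\rd k)\lesssim\int\omega(x)(1\wedge x/r)\nu(\rd x)\lesssim r^{-\alpha}.
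\end{equation}
Taking $r=1$ shows that $\|\Pi\|\le\int\omega\,\rd\Pi\lesssim1$.

\emph{Step 2: the spread.} Let $Q(r)$ equal $1$ for $r\le1$, $r^{-\alpha}$ for $1\le r\le\ell$, and $\ell^{2-\alpha}r^{-2}$ for $r\ge\ell$. As a function of $x$, $\Po_x(\{k\})$ is a gamma density, and its integral over $[k,2k]$ is bounded below. With \eqref{eq: CP}, this gives $D(\{k\})\gtrsim\Pi(\{k\})\gtrsim k^{-1-\alpha}$ for $2\le k\le\gamma\ell/4$. Thus both $\mu_\ell$ and $D$ dominate the mixture that gives weight $c2^{-i\alpha}$ to the uniform distribution on $\{2^i,\dots,2^{i+1}-1\}$, for all $i\ge1$ with $2^{i+1}\le\gamma\ell/4$. Hence both have spread $cQ$. By Lemma \ref{lemma: compare}, it remains to show that $\|\mu_\ell-D\|_r\lesssim Q(r)^2$.

\emph{Step 3: the error for one summand.} We will show that, if $1\le r\le\ell$ and $|\partial^jg(k)|\le r^{-j}\omega(k)$ for $k\ge0$ and $j=0,1,2$, then
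\begin{equation}\label{eq: weighted}
\left|\int g\,\rd(\mu_\ell-D)\right|\lesssim r^{-2\alpha}.
\end{equation}
This gives the required bound for $1\le r\le\ell$, and the bound is trivial for $r<1$. For $r>\ell$, subtract from the test function the cubic polynomial that agrees with it at $0,1,2,3$. The integral is unchanged, and now $|\partial^jg(k)|\le k^{4-j}r^{-4}\le(\ell/r)^4\ell^{-j}\omega(k)$. Then \eqref{eq: weighted}, at scale $\ell$, gives the bound $C(\ell/r)^4\ell^{-2\alpha}=CQ(r)^2$.

To prove \eqref{eq: weighted}, set $\sigma_k=\delta_k-\delta_0-\int(\Po_x-\delta_0)\lambda_k(\rd x)$ and write
$$
\mu_\ell-D=\sum_{k\ge1}p_k\sigma_k-\int(\Po_x-\delta_0)\nu_1(\rd x)-\Lambda^2\int_0^1(1-t)\exp(t\Lambda)\,\rd t.
$$
For $k\ge2$ we have $\int g\,\rd\sigma_k=g(k)-\rE g(N)$, where $\rE N=k$, $\rE(N-k)^4\lesssim k^2$, and $\rE[\omega(N)^2]\lesssim\omega(k)^2$. Further,
$$
|g(N)-g(k)-(N-k)\partial g(k)|\le(N-k)^2r^{-2}(\omega(N)+\omega(k)).
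$$
Combining the Cauchy--Schwarz inequality with the bound $|g|\le\omega$ gives $|\int g\,\rd\sigma_k|\lesssim\omega(k)(1\wedge k/r^2)$. The same holds for $k=1$, because $\sigma_1$ has zero mass, zero mean, and a bounded sixth absolute moment. So the first term contributes at most
$$
C\sum_{k\ge1}k^{-1-\alpha}(1\wedge k/r^2)\lesssim r^{-2\alpha}.
$$
The second term contributes $O(\|\nu_1\|)=O(\ell^{-2\alpha})$. For the third, note that
$$
|g(i+j+k)-g(i+j)-g(i+k)+g(i)|\lesssim\omega(i)\omega(j)\omega(k)(1\wedge j/r)(1\wedge k/r).
$$
Integrate in $j$ and $k$ with respect to $\Pi$, and in $i$ with respect to $\exp(t\Lambda)$. Since $\int\omega\,\rd\exp(t\Lambda)\le\exp\{\int\omega\,\rd\Pi\}\lesssim1$, it follows from \eqref{eq: Pi} that this term also contributes $O(r^{-2\alpha})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} T.V. Arak and A.Yu. Zaitsev (1988). Uniform limit theorems for sums of independent random variables. \emph{Proc. Steklov Inst. Math.}, 174.
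\bibitem{CJ} V. \v Cekanavi\v cius and S. Jokubauskien\.e (2026). Multidimensional compound Poisson approximations for symmetric distributions. arXiv:2601.16554.
\bibitem{CN} V. \v Cekanavi\v cius and S.Y. Novak (2022). Compound Poisson approximation. \emph{Probab. Surv.}, 19:271--350.
\bibitem{CM} A. Chakrabarty and M.M. Meerschaert (2011). Tempered stable laws as random walk limits. \emph{Statist. Probab. Lett.}, 81:989--997.
\bibitem{DJ} S. Dharmadhikari and K. Joag-Dev (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.
\bibitem{EJ} B. Efron and I.M. Johnstone (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.}, 18:38--62.
\bibitem{Gra} M. Grabchak (2017). Domains of attraction for positive and discrete tempered stable distributions. arXiv:1703.04781.
\bibitem{GS} M. Grabchak and G. Samorodnitsky (2010). Do financial returns have finite or infinite variance? A paradox and an explanation. \emph{Quant. Finance}, 10:883--893.
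\bibitem{Joh} S.G.G. Johnston (2023). A fast Berry--Esseen theorem under minimal density assumptions. arXiv:2305.18138.
\bibitem{Kol} A.N. Kolmogorov (1956). Two uniform limit theorems for sums of independent random variables. \emph{Teor. Veroyatnost. i Primenen.}, 1:426--436.
\bibitem{LXY} X. Li, L. Xu, and H. Yang (2023). Stable central limit theorem in total variation distance. arXiv:2312.04001.
\bibitem{Mar} R.A. Maronna (1976). Robust $M$-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 4:51--67.
\bibitem{Pre} \'E.L. Presman (1983). Approximation of binomial distributions by infinitely divisible ones. \emph{Theory Probab. Appl.}, 28:393--403.
\bibitem{Ros} J. Rosi\'nski (2007). Tempering stable processes. \emph{Stochastic Process. Appl.}, 117:677--707.
\bibitem{Tro} J.A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.
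\bibitem{Yam} M. Yamazato (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.}, 6:523--531.
\bibitem{Zai} A.Yu. Zaitsev (1991). An example of a distribution whose set of $n$-fold convolutions is uniformly separated from the set of infinitely divisible laws in the sense of the variation distance. \emph{Theory Probab. Appl.}, 36:419--425.
\end{thebibliography}

\end{document}
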